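# On the limits of necessity of looped-functionals for pseudo-periodic and sampled-data systems with several clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat and Seuret proved that looped-functional conditions are equivalent to the discrete-time quadratic stability condition when one clock drives the system. With several independent clocks, the natural extension adds one functional per clock. We show that necessity does not survive this extension. The functionals may be nonquadratic, sign-indefinite and of unlimited memory, provided that their derivative is tested, as usual, with the system equation imposed at the current instant only. For a family of fourth-order sampled-data systems with six samplers, the ratio between the true and the certifiable maximal sampling interval is unbounded. For a scalar plant with two samplers, this ratio tends to $\ln3$ as the gain decreases to the stabilization threshold. A stable planar pseudo-periodic system with two clocks cannot be certified for any range of periods. The restriction to one clock per term is sharp: for systems without state jumps, quadratic sliding-window terms that read at most two clocks each characterize uniform exponential stability.

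**Keywords:** Looped-functionals, sampled-data systems, pseudo-periodic systems, independent clocks

## 1 Introduction

Looped-functionals were developed for sampled-data systems in [2,3] and extended to impulsive systems in [4]. Briat and Seuret [1] showed that the resulting conditions are necessary, as well as sufficient, for the discrete-time quadratic stability condition. The equivalence with clock-dependent Lyapunov functions is studied in [5], and converse theorems in Banach and Hilbert spaces are given in [6]. These results concern one sequence of events. In particular, [1] assumes that the impulse times coincide with the transition times.

In a networked loop, each sensor has its own clock. Such loops are commonly analyzed by assigning one term of a functional, or one operator bound, to each sampler; see e.g. [7,8,9]. Another approach merges the sampling sequences [10]. To our knowledge, it has not been determined whether a sufficiently rich functional for each clock gives a necessary condition.

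We prove that it does not, and that the loss in the sampling interval can be arbitrarily large with a fixed dimension and a fixed number of samplers. Neither a higher polynomial degree nor a sharper integral inequality can remove this loss. We also show that terms reading two clocks restore necessity, whatever the number of clocks.

The lower bounds start from an averaging argument, which is the easy direction of the duality for measures with given marginals [11]. The main work is to construct systems that are stable for all true clocks, but admit a persistent motion when the clocks are coupled in a way that no single term can detect. One of the couplings uses the mixability theorem of Wang and Wang [12]. The positive result penalizes the residual of the equation, in the spirit of Finsler's lemma and of the descriptor method [16].

**Outline:** Section 2 defines the systems and the functionals. Section 3 states the main result and the averaging lemma, which Section 4 applies to three classes of systems. Section 5 discusses numerical consequences. The longer proofs are in the appendices.

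**Notations:** The Euclidean norm is $|\cdot|$, the imaginary unit is $j$, and $a^*$ is the conjugate of $a$. A dot denotes the right derivative. For quantities $a_1,\dots,a_N$ attached to the clocks, $\overline a:=N^{-1}\sum_ia_i$. The constant $C$ may change from line to line.

## 2 Definitions

A *range* is an interval $[T_{min},T_{max}]$ with $0<T_{min}\le T_{max}<\infty$.

**Definition 2.1 (Clock).** A clock is a set $\pi=\{t_k\}_{k\in\mathbb Z}$ of *ticks* with $t_{k+1}-t_k\in[T_{min},T_{max}]$. For $t\in[t_k,t_{k+1})$, we set
$$\tau(t)=t-t_k,\qquad \sigma(t)=t_{k+1}-t,\qquad \theta(t)=t_{k+1}-t_k.$$

Given $N$ unrelated clocks $\pi_1,\dots,\pi_N$, consider the system
$$\dot x(t)=Ax(t)+\sum_{i=1}^Ng_i(t),\qquad g_i(t)=A_i(\tau_i,\theta_i)x(t)+B_ix(t-\tau_i),\tag{1}$$
where $x(t)\in\mathbb R^n$ and the seed functions $A_i$ are continuous. A special case is the sampled-data system that averages $N$ redundant sensors,
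$$\dot x(t)=Ax(t)+\frac BN\sum_{i=1}^Nx(t-\tau_i).\tag{2}$$

**Definition 2.2 (Stability).** Let $|x|_s:=\max_{[s-T_{max},s]}|x|$. System (1) is *stable* on a range if there are $C,\gamma>0$ such that $|x(t)|\le Ce^{-\gamma(t-s)}|x|_s$ for all clocks, all $t\ge s$ and every continuous $x$ solving (1) on $[s,\infty)$.

A *signal* is any continuous, piecewise $C^1$ function $x:\mathbb R\to\mathbb R^n$.

**Definition 2.3 (Functionals of order $k$).** A *term* reading the clocks in $S\subset\{1,\dots,N\}$ is an expression
$$W(t)=\mathcal W\big(x(\cdot+t),(\pi_i-t)_{i\in S}\big),$$
with $\mathcal W$ measurable, that has the following properties.

(a) For all signals and clocks, $\dot W$ exists, is locally bounded, and satisfies
$$W(t)-W(s)\le\int_s^t\dot W,\qquad s\le t.\tag{3}$$

(b) For each $R$, both $W$ and $\dot W$ are bounded uniformly over all clocks and all signals with $\sup(|x|+|\dot x|)\le R$.

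A *functional of order $k$* is a finite sum of terms, each reading at most $k$ clocks.

The looping condition gives equality in (3), and the inequality also allows downward jumps. For example, let $\xi_i=\mathrm{col}(x(t),x(t-\tau_i),x(t+\sigma_i))$, and let $Z_i$ be a $C^1$ matrix function satisfying the looping condition of [1] with $J=I$. Then $\theta_i^{-1}\xi_i^{\intercal}Z_i(\tau_i,\theta_i)\xi_i$, minus its value at the last tick, is a continuous term. The sum of these terms and $x^{\intercal}Px$ has order one. Adding integrals of $x$ or $\dot x$ over $[t-\tau_i,t]$, over $[t,t+\sigma_i]$ or over fixed windows does not raise the order.

**Definition 2.4 (Derivative test).** A functional $F$ *passes the derivative test* if the following holds for all signals and clocks. At each instant $t$ at which (1) is satisfied, $\dot F(t)\le0$, and the inequality is strict if none of $x(t),x(t-\tau_1),\dots,x(t-\tau_N)$ is zero.

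A functional $F$ is a *quadratic certificate* if its terms are quadratic in $x$ and there are $L,a_1,a_2>0$ such that, with
$$\mathcal E_L(t):=\int_{t-L}^t(|x|^2+|\dot x|^2),$$
we have $0\le F\le a_2\mathcal E_L$ everywhere and $\dot F(t)\le-a_1\mathcal E_L(t)$ whenever (1) is satisfied at $t$.

The derivative test reflects how the LMIs of [1] are obtained: the equation is substituted at the current instant and the other variables are left free. It requires no positivity, so excluding it also excludes every stronger requirement. A quadratic certificate passes it.

Let $h_\star$ be the supremum of those $h$ for which (1) is stable on every range in $(0,h]$. Let $h_1$ be the supremum of those $h$ for which, on every such range, some functional of order one passes the derivative test.

## 3 Main result

The main result shows that $h_\star/h_1$ is unbounded for $n=4$ and $N=6$.

**Theorem 3.1.** *There is $H>0$ such that, for every sufficiently small $h>0$, there are $A,B\in\mathbb R^{4\times4}$, bounded independently of $h$, for which system (2) with $N=6$ has the following properties:*

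*(a) It is stable on every range contained in $(0,H]$.*

*(b) No functional of order one passes the derivative test on any range containing $h$, including $T_{min}=T_{max}=h$.*

*Proof:* See Appendix A. ◇

Order one cannot be replaced by order two in this statement.

**Theorem 3.2.** *For every $N$ and every range, the following statements are equivalent:*

*(a) System (1) is stable.*

*(b) System (1) admits a quadratic certificate of order two.*

*If the $g_i$ take their values in fixed subspaces whose sum is direct, in particular if $N=1$, the certificate can be chosen of order one.*

*Proof:* See Appendix B. ◇

The loss in Theorem 3.1 is therefore caused by treating separately several clocks that act on common input directions. All our lower bounds use the next lemma.

**Lemma 3.3.** *Suppose that a random signal $x$ and random clocks $\pi_1,\dots,\pi_N$ satisfy the following conditions:*

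*(a) $|x|+|\dot x|$ is bounded by a deterministic constant.*

*(b) For each $i$, the law of $(x,\pi_i)$ is invariant under time shifts.*

*(c) Equation (1) holds at $t=0$ almost surely. With positive probability, none of $x(0),x(-\tau_1(0)),\dots,x(-\tau_N(0))$ is zero.*

*Then no functional of order one passes the derivative test.*

*Proof:* Let $W$ read at most one clock. By (a), (b) and (3),
$$\mathbb E\,\dot W(0)=\mathbb E\int_0^1\dot W\ge\mathbb E\,W(1)-\mathbb E\,W(0)=0.$$
Hence $\mathbb E\,\dot F(0)\ge0$ for every $F$ of order one. By (c), passing the test would give $\mathbb E\,\dot F(0)<0$. ◇

**Remark 3.4.** The joint law of $(x,\pi_1,\dots,\pi_N)$ need not be invariant. Thus $x$ need not solve (1) at other times, and the lemma can apply to a stable system.

## 4 Applications

### 4.1 Application to pseudo-periodic systems

**Theorem 4.1.** *On any range, consider the system with two clocks*
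$$\dot x=\begin{bmatrix}0&\omega(t)\\-\omega(t)&-1\end{bmatrix}x,\qquad \omega=\sum_{i=1}^2\Big(\tau_i-\frac{\theta_i}2\Big).\tag{4}$$
*Its transition matrices over intervals of length at least $T_{min}$ have norms bounded by a constant less than one. In particular, it is stable, and the discrete-time condition of [1] holds with $P=I$ over the periods of either clock. However, no functional of order one passes the derivative test.*

*Proof:* We have $\frac d{dt}|x|^2=-2x_2^2$. An interval of length $T_{min}$ contains an open subinterval of length $T_{min}/3$ without ticks. Measuring time from its left end, we have $\omega=\omega_0+2t$ there, with $|\omega_0|\le T_{max}$.

If a solution keeps its norm on this subinterval, then $x_2\equiv0$. The second equation gives $\omega x_1\equiv0$, so $x\equiv0$. The transition matrix over the subinterval thus has norm less than one, uniformly in $\omega_0$ by compactness.

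For the last claim, fix $h$ in the range and let $U$ be uniform on $[0,h]$. Take $x\equiv(1,0)^{\intercal}$, $\pi_1=-U+h\mathbb Z$ and $\pi_2=U+h\mathbb Z$. Each clock has a shift-invariant law. Almost surely $\tau_1(0)+\tau_2(0)=h$, so that $\omega(0)=0$ and (4) holds at $t=0$. Lemma 3.3 applies. ◇

### 4.2 Application to sampled-data systems with redundant sensors

We use the following theorem of Wang and Wang [12]; see also [13, Section 2.2]. *Suppose that a probability law has a monotone density on its support $[a,b]$, and that its mean $\mu$ satisfies*
$$a+\frac{b-a}m\le\mu\le b-\frac{b-a}m.\tag{5}$$
*Then there are $m$ random variables with this law whose sum equals $m\mu$ almost surely.*

**Proposition 4.2.** *Let $N\ge6$ be even. Assume that*
$$\det\Big(j\omega I-A-B\,\frac{1-e^{-j\omega h}}{j\omega h}\Big)=0\tag{6}$$
*for some $h\in[T_{min},T_{max}]$ and $\omega\in(0,\pi/h]$. Then no functional of order one passes the derivative test for system (2).*

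*Proof:* Put $\varphi=\omega h/2\le\pi/2$ and $m=N/2\ge3$. If $U$ is uniform on $[0,\varphi]$, then $\cos U$ has an increasing density on $[\cos\varphi,1]$ and mean $\mu=\sin\varphi/\varphi$.

The first inequality in (5) holds because $\mu$ is at least the midpoint of the support. The second follows from the Cusa–Huygens inequality $\mu\le(2+\cos\varphi)/3$. To check the latter, note that $\varphi-3\sin\varphi/(2+\cos\varphi)$ vanishes at zero and has derivative $(1-\cos\varphi)^2/(2+\cos\varphi)^2$.

There are therefore $U_1,\dots,U_m$, each uniform on $[0,\varphi]$, with $\sum_l\cos U_l=m\mu$. With an independent uniform sign $\epsilon$, define
$$\tau_{2l-1}(0)=\frac h2+\frac{\epsilon U_l}\omega,\qquad \tau_{2l}(0)=\frac h2-\frac{\epsilon U_l}\omega,\qquad \pi_i=-\tau_i(0)+h\mathbb Z.$$
Each $\tau_i(0)$ is uniform on $[0,h]$, and almost surely
$$\frac1N\sum_ie^{-j\omega\tau_i(0)}=e^{-j\varphi}\mu=\frac{1-e^{-j\omega h}}{j\omega h}.$$

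Let $v\ne0$ be a null vector of the matrix in (6). Take $x(t)=\mathrm{Re}(e^{j(\omega t+\phi)}v)$, with an independent uniform phase $\phi$. Then (2) holds at $t=0$, and the current and held values are almost surely nonzero. The pair $(\phi,\tau_i(0))$ is uniform on a torus, on which time shifts act by translation. Lemma 3.3 applies. ◇

### 4.3 Application to a scalar plant with two sensors

Necessity already fails for the sampled-data system
$$\dot x(t)=x(t)-\frac b2\big(x(t-\tau_1)+x(t-\tau_2)\big),\qquad b=1+\varepsilon,\quad\varepsilon>0.\tag{7}$$
Both thresholds can be computed in the limit of small $\varepsilon$.

**Theorem 4.3.** *The following statements hold for system (7):*

*(a) If $bh<2$, a nonnegative quadratic functional of order one passes the derivative test on every range in $(0,h]$.*

*(b) If $h>2$ and $\varepsilon$ is sufficiently small, there is $T_{min}>0$ such that no functional of order one passes the test on $[T_{min},h]$.*

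*(c) If $h<2\ln3$ and $\varepsilon$ is sufficiently small, the system is stable on every range in $(0,h]$. It is not stable on any range with $T_{max}\ge2\ln3$.*

*Consequently, $h_1\to2$ and $h_\star\to2\ln3\approx2.197$ as $\varepsilon\downarrow0$.*

*Proof:* See Appendix C. ◇

## 5 Computational considerations

For system (2) with even $N\ge6$, Proposition 4.2 gives a bound that can be evaluated before any semidefinite program is solved. As $\nu$ runs over $(0,\pi]$, compute the eigenvalues of $A+B(1-e^{-j\nu})/(j\nu)$. Each eigenvalue $j\omega$ with $\omega>0$ excludes every range containing $\nu/\omega$, for all functionals of order one.

Appendix B identifies the missing terms. The only terms there that read two clocks are
$$\int_{t-\ell}^t(\ell-t+s)\,g_i(s)^{\intercal}g_k(s)\,ds,\qquad i<k,$$
so their number is quadratic in $N$. Theorem 3.2 is a structural result. Its derivative inequality is infinite-dimensional and involves all the clocks, and we claim no bound on the cost of checking it. Methods that use the merged sampling sequence, or that impose the equation over a whole interval, are outside the scope of our lower bounds.

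## 6 Conclusion

Necessity of looped-functional conditions does not extend from one clock to sums over several clocks, whereas terms coupling pairs of clocks always suffice for system (1). For sampled-data systems, we have proved an unbounded loss with six samplers and a loss approaching $\ln3$ with two. Whether the loss can be unbounded with two to five samplers is left open.

## Appendix A. Proof of Theorem 3.1

Let $N=6$ and fix
$$\delta=\frac1{96N^2},\qquad c=\frac32-\frac{3\delta}8,\qquad\eta=\sqrt{\delta/8}.$$
Write $(Ey)(t)=y(t)-N^{-1}\sum_iy(t-\tau_i)$ for the mean sampling error. With $x=(q,z)\in\mathbb C^2\cong\mathbb R^4$, the system is
$$\dot q=(j-\zeta)q+\alpha w,\qquad \dot z=-\eta z+Eq,\qquad w=-cEq-jEz.\tag{8}$$
It has the form (2). The constant $\alpha$ is fixed below, and only $\zeta\in(0,1]$ will depend on $h$.

The term $-cEq$ damps the oscillator and the term $-jEz$ excites it. We show that damping prevails for all true clocks, while excitation prevails for the coupling of Proposition 4.2.

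### A.1 Two preliminary results

Define
$$D:=\overline{\theta^2}-\overline\theta^{\,2}+(\overline\tau-\overline\sigma)^2\ge0.$$
Since $\overline\theta=\overline\tau+\overline\sigma$, we have
$$4\,\overline\tau\,\overline\sigma=\overline{\theta^2}-D.\tag{9}$$
The coupling of Proposition 4.2 has $D(0)=0$. True clocks cannot keep $D$ small.

**Lemma A.1.** *If $I$ is the interval between two consecutive ticks of one clock, then $\int_ID\ge\delta|I|^3$.*

*Proof:* Call $t\in I$ bad if $\theta_i(t)<|I|/2$ for some $i$. At a bad time, two of the $\theta_i$ differ by at least $|I|/2$, so their variance is at least $|I|^2/(8N)$. If the bad times fill at least half of $I$, then $\int_ID\ge|I|^3/(16N)$, which suffices.

Otherwise, cut $I$ at all ticks. The pieces without bad times have total length at least $|I|/2$. Each starts either at the left end of $I$, or at an interior tick opening an interval of length at least $|I|/2$. Each other clock has at most two such ticks, so there are fewer than $2N$ of these pieces.

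On a piece of length $g$, the function $\overline\tau-\overline\sigma$ is affine with slope $2$. The integral of its square is thus at least $g^3/3$. Convexity gives
$$\int_ID\ge\frac13\,\frac{(|I|/2)^3}{(2N)^2}=\delta|I|^3.\qquad◇$$

Below, $\langle a,b\rangle=\int_0^{t_f}a^*b$, and $\|\cdot\|$ is the norm of $L^2(0,t_f)$.

**Lemma A.2.** *There are $H,\alpha\in(0,1]$ with the following property. Let $\zeta\in(0,1]$. Suppose that all clocks tick at $0$ and at $t_f$, and that their intervals have length at most $H$. If $x$ solves (8) with an input $f=(f_1,f_2)$ added to the two differential equations, then*
$$\|x\|+\|\dot x\|\le C_\zeta d,\qquad d:=|x(0)|+\|f\|,$$
*where $C_\zeta$ is independent of $t_f$ and of the clocks.*

*Proof:* Until the last step, $H,\alpha\le1$ are arbitrary and all constants are absolute. Put
$$r=\dot q-jq,\qquad Q^2=\int_0^{t_f}\overline{\theta^2}\,|q|^2,\qquad\rho=HQ+\|r\|+d,$$
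$$u=j\overline\tau q,\qquad v=j\overline\sigma q.$$
Then $\|u\|,\|v\|\le Q$. Moreover $Ey=\mathcal M\dot y$, where $\mathcal M$ and its adjoint are
$$(\mathcal My)(t)=\frac1N\sum_i\int_{t-\tau_i}^ty,\qquad(\mathcal M^*y)(t)=\frac1N\sum_i\int_t^{t+\sigma_i}y,$$
and $\|\mathcal M\|\le H$.

Let $R_i(t)=\int_{t-\tau_i}^{t+\sigma_i}|r|$. The Cauchy–Schwarz inequality on each interval gives
$$\|R_i\|\le H\|r\|,\qquad\int|q|\,\overline R\le Q\|r\|.$$
For $s\in[t-\tau_i,t+\sigma_i]$, variation of constants gives
$$|q(s)-e^{j(s-t)}q(t)|\le R_i(t).\tag{10}$$
Expanding the exponential, we obtain
$$\|Eq-u\|\le\rho,\qquad\|j\mathcal M^*q-v\|\le\rho.\tag{11}$$

**Step 1: the damping term.** By (10) and $1-\cos\tau=\tau^2/2+O(\tau^4)$,
$$\mathrm{Re}\langle q,Eq\rangle=\frac12\int\overline{\tau^2}\,|q|^2+O(\rho Q).$$
The function $(\tau_i^3-\theta_i^2\tau_i)/3$ vanishes at both ends of each interval of clock $i$, and its derivative is $\tau_i^2-\theta_i^2/3$. Also $\frac d{dt}|q|^2=2\,\mathrm{Re}(q^*r)$. Integration by parts therefore gives
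$$\int(\tau_i^2-\theta_i^2/3)|q|^2=O(\|\theta_iq\|\,\|r\|).$$
Averaging over $i$ yields
$$\mathrm{Re}\langle q,Eq\rangle=\frac{Q^2}6+O(\rho Q).\tag{12}$$

**Step 2: the exciting term.** By (11), $\dot z=-\eta z+u+\tilde f$ with $\|\tilde f\|\le2\rho$. The filter $\eta/(s+\eta)$ has gain one, so
$$\eta\|z\|\le Q+3\rho,\qquad\|\dot z\|\le2Q+5\rho.\tag{13}$$
Since $\langle q,-jEz\rangle=\langle j\mathcal M^*q,\dot z\rangle$, it follows from (11) that
$$\mathrm{Re}\langle q,-jEz\rangle=\mathrm{Re}\langle v,u\rangle-\eta\,\mathrm{Re}\langle u,z\rangle-\eta\,\mathrm{Re}\langle v-u,z\rangle+O(\rho(Q+\rho)).$$

For the second term, substitute $u=\dot z+\eta z-\tilde f$ to get
$$-\eta\,\mathrm{Re}\langle u,z\rangle\le\frac\eta2|z(0)|^2+\eta\|z\|\,\|\tilde f\|\le C\rho(Q+\rho).$$

For the third, let $\beta=N^{-1}\sum_i\tau_i\sigma_i$. This function is continuous, vanishes at $0$ and $t_f$, and satisfies $0\le\beta\le H\overline\theta$. As $v-u=j\dot\beta q$, integration by parts gives
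$$\eta|\langle v-u,z\rangle|\le\eta\int\beta\big(|\dot q||z|+|q||\dot z|\big)\le(HQ+\|r\|)\,\eta\|z\|+HQ\|\dot z\|\le C\rho(Q+\rho).$$
Consequently,
$$\mathrm{Re}\langle q,-jEz\rangle\le\int\overline\tau\,\overline\sigma\,|q|^2+C\rho(Q+\rho).\tag{14}$$

**Step 3: comparison of the two terms.** On an interval $I$ of any clock, (10) gives
$$\int_I|q|^2\le2|I|\min_I|q|^2+2|I|^2\int_I|r|^2.$$
By Lemma A.1,
$$\int_ID|q|^2\ge\delta|I|^3\min_I|q|^2\ge\frac\delta2|I|^2\int_I|q|^2-\int_I|r|^2.$$
Summing over the intervals and averaging over the clocks gives $\int D|q|^2\ge\delta Q^2/2-\rho^2$. Combine this with (9), (12) and (14). Since $c/6=1/4-\delta/16$, Young's inequality gives
$$\mathrm{Re}\langle q,w\rangle\le-\frac\delta{16}Q^2+C\rho(Q+\rho)\le-\frac\delta{32}Q^2+C_1\rho^2.\tag{15}$$

**Step 4: choice of the constants.** By (11) and (13), $\|w\|\le C_2(Q+\rho)$. Fix $H,\alpha\in(0,1]$ so small that
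$$\alpha C_2\le\frac12,\qquad12\alpha C_1\le\frac12,\qquad12C_1(H+\alpha C_2)^2\le\frac\delta{32}.$$
Since $r=-\zeta q+\alpha w+f_1$, we have
$$\rho\le2(H+\alpha C_2)Q+2\zeta\|q\|+4d.\tag{16}$$
Substitution in (15) yields $\alpha\,\mathrm{Re}\langle q,w\rangle\le\frac12\zeta^2\|q\|^2+2d^2$.

The energy balance for $q$ gives
$$\zeta\|q\|^2\le\frac12|q(0)|^2+\alpha\,\mathrm{Re}\langle q,w\rangle+d\|q\|.$$
As $\zeta\le1$, this implies $\frac\zeta2\|q\|^2\le\frac52d^2+d\|q\|$, and hence $\|q\|\le C_\zeta d$. The bounds on $\dot q$, $z$ and $\dot z$ follow from $Q\le H\|q\|$, (16) and (13). ◇

### A.2 Proof of Theorem 3.1

**Proof of (a).** Fix any $\zeta\in(0,1]$ and a range in $(0,H]$. Let $x$ solve (8) on $[s_0,\infty)$, and take $t_f>s\ge s_0$. Add ticks at $s$ and $t_f$ to every clock. On $[s,t_f]$, the function $x$ solves the system with the new clocks and an input that corrects the initial held values. This input is supported in $[s,s+T_{max}]$ and bounded by $C|x|_s$.

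Lemma A.2 needs no lower bound on the intervals. Applying it and letting $t_f\to\infty$ gives
$$G(s):=\int_s^\infty(|x|^2+|\dot x|^2)\le C|x|_s^2.$$
We conclude as in Datko's theorem [17]. For $s\ge s_0+T_{max}$, the Sobolev inequality gives
$$|x|_s^2\le C\big(G(s-T_{max})-G(s)\big).$$
Thus $G(s)\le\kappa G(s-T_{max})$, with $\kappa<1$ independent of the clocks and of $x$. Both $G(s)$ and $|x|_s$ decay exponentially. Gronwall's inequality covers $[s_0,s_0+T_{max}]$.

**Proof of (b).** Let
$$\psi=1-\frac{1-e^{-j\omega h}}{j\omega h},\qquad\Gamma(\omega)=-c\psi-\frac{j\psi^2}{j\omega+\eta}.$$
Replace the mean of the held values in (8) by $h^{-1}\int_0^hx(t-s)\,ds$. The resulting equation has the solution $q=e^{j\omega t}$, $z=\psi q/(j\omega+\eta)$ provided that
$$j\omega=j-\zeta+\alpha\Gamma(\omega).\tag{17}$$
In that case its real form has a nonzero sinusoidal solution of frequency $\omega$, so (6) holds.

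Uniformly for $\omega\in[1/2,2]$, we have $\psi=j\omega h/2+\omega^2h^2/6+O(h^3)$. Hence $\Gamma=O(h)$ and
$$\mathrm{Re}\,\Gamma(\omega)=\omega^2h^2\Big(\frac\omega{4(\omega^2+\eta^2)}-\frac c6\Big)+O(h^3).$$
At $\omega=1$, the expression in parentheses is at least $\delta/16-\eta^2/4=\delta/32$.

For small $h$, the intermediate value theorem gives a solution $\omega=1+O(h)$ of $\omega=1+\alpha\,\mathrm{Im}\,\Gamma(\omega)$. Set $\zeta=\alpha\,\mathrm{Re}\,\Gamma(\omega)$. For small $h$, we then have $\zeta\in(0,1]$, $\omega h\le\pi$ and (17). Proposition 4.2 proves (b), and (a) holds for this $\zeta$. ◇

## Appendix B. Proof of Theorem 3.2

**Proof of (a) ⇒ (b).** For any signal, let $r=\dot x-Ax-\sum_ig_i$. The vector formed by $x(t)$ and the held values obeys a finite-dimensional linear impulsive system. At a time that is not a tick, an arbitrary current value and zero held values can be realized by a continuous history of the same norm. Stability and variation of constants therefore give
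$$|x(t)|\le Ce^{-\gamma(t-s)}|x|_s+C\int_s^te^{-\gamma(t-s')}|r(s')|\,ds'.$$

Take $\ell\ge T_{max}$ and $L=\ell+T_{max}$. We have $|x|_{t-\ell}^2\le C\mathcal E_L(t)$, and $|\dot x(t)|\le C|x|_t$ when $r(t)=0$. Hence $r(t)=0$ implies
$$|x(t)|^2+|\dot x(t)|^2\le C_0\Big(e^{-2\gamma\ell}\mathcal E_L(t)+\int_{t-\ell}^t|r|^2\Big),$$
with $C_0$ independent of $\ell$. Choose $\ell$ such that $LC_0e^{-2\gamma\ell}\le1/2$, and define
$$F(t)=\int_{t-L}^t(L-t+s)(|x|^2+|\dot x|^2)\,ds+LC_0\int_{t-\ell}^t(\ell-t+s)|r|^2\,ds.$$
The Sobolev inequality gives $0\le F\le a_2\mathcal E_L$. When $r(t)=0$,
$$\dot F(t)=L\big(|x(t)|^2+|\dot x(t)|^2\big)-\mathcal E_L(t)-LC_0\int_{t-\ell}^t|r|^2\le-\frac12\mathcal E_L(t).$$

Expanding $|r|^2$ writes $F$ as a sum of continuous quadratic terms. Only the products $g_i^{\intercal}g_k$ with $i\ne k$ read two clocks. Under the direct-sum assumption, run the argument with an inner product that makes the subspaces orthogonal. These products then vanish.

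**Proof of (b) ⇒ (a).** Consider a solution on $[s,\infty)$. We may take its history to be piecewise linear, keeping the current and held values. Gronwall's inequality gives $F(s+L)\le C|x|_s^2$.

By (3), $F$ is nonincreasing and $(1+a_1/a_2)F(t+1)\le F(t)$, so $F$ decays exponentially. Finally,
$$F(t)\ge a_1\int_t^{t+L/2}\mathcal E_L\ge\frac{a_1L}2\mathcal E_{L/2}(t)\ge C^{-1}|x(t)|^2.\qquad◇$$

## Appendix C. Proof of Theorem 4.3

With $e_i=x(t)-x(t-\tau_i)$, equation (7) reads $\dot x=-\varepsilon x+b\overline e$.

**Proof of (a).** We combine the passivity property used in [15] with the integral term of [14]. Let $J_i=\int_{t-\tau_i}^t\dot x^2$, so that $e_i^2\le hJ_i$, and put
$$F=\frac{\varepsilon+\nu}2x^2+\sum_{i=1}^2\Big[\frac b4(hJ_i-e_i^2)+\mu(h-\tau_i)J_i\Big].$$
Each bracket is nonnegative and is reset to zero by its clock, so (3) holds. Whenever (7) is satisfied,
$$\dot F\le-\Big(1-\frac{bh}2-2\mu h\Big)\dot x^2-\nu\varepsilon x^2+\nu bx\overline e-\frac\mu h(e_1^2+e_2^2).$$
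Choose first $\mu>0$ and then $\nu>0$ small. The right-hand side is then negative definite.

**Proof of (b).** We construct a periodic signal to which Lemma 3.3 applies. Since $h>2$, there is $\kappa\in(0,1)$ with $\ln(1/\kappa)<h(1-\kappa)/2$. For small $\varepsilon$,
$$\beta:=\frac{b(1-\kappa)}2-\varepsilon\ge\frac{\ln(1/\kappa)}h>0.$$
Choose an integer $M$ with $\varepsilon M(1-\kappa)\ge2\beta$. For $0\le m<2M$, put $l_m=\lfloor\kappa m\rfloor$ and $\Lambda_m=\{l_m,\dots,m\}$. The cardinality $n_m$ of $\Lambda_m$ is nondecreasing in $m$.

*The signal.* Start from $y(0)=0$. While $y\in[m,m+1)$, which we call stage $m$, let
$$\dot y=\varepsilon M+y-\frac b2(l_m+m).\tag{18}$$
Since $l_m+m\le(1+\kappa)y$, we have $\dot y\ge\varepsilon M+\beta y$. Thus $y$ reaches each level $m\le2M$ at a finite time $s_m$. Put $p=s_{2M}$, set $x=y-M$ on $[0,p]$, and extend it by $x(t+p)=-x(t)$. This is a signal of period $2p$.

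*One random clock.* Define a Markov chain $(\lambda_m)_{0\le m<2M}$ with $\lambda_0=0$ as follows. If $\lambda_m\in\Lambda_{m+1}$, set $\lambda_{m+1}=\lambda_m$ with probability $n_m/n_{m+1}$. In all other cases, set $\lambda_{m+1}=m+1$. By induction, $\lambda_m$ is uniform on $\Lambda_m$.

The clock ticks at $s_m$ exactly when $\lambda_m=m$, and this pattern is repeated with period $p$. Its held value in stage $m$ is $\lambda_m-M$.

Its intervals have length at least $T_{min}:=\min_m(s_{m+1}-s_m)$. After a tick at $s_k$, the next one occurs no later than $s_m$, where
$$m=\min\{2M,\lceil(k+1)/\kappa\rceil\}\le(k+2)/\kappa.$$
Indeed, either $m=2M$ or $l_m>k$. By the choice of $M$,
$$s_m-s_k\le\frac1\beta\ln\frac{\varepsilon M+\beta(k+2)/\kappa}{\varepsilon M+\beta k}\le\frac1\beta\ln\frac1\kappa\le h.$$
The clock is therefore admissible for $[T_{min},h]$.

*The coupling.* Let $U$ be uniform on $[0,2p)$, and let $m$ be the stage of $U$ modulo $p$. Choose $\lambda^1_m$ uniformly in $\Lambda_m$ and put
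$$\lambda^2_m=l_m+m-\lambda^1_m,$$
which is also uniform on $\Lambda_m$. Complete each value to a path using the conditional law of the chain.

Each of the two resulting clocks, taken alone, is independent of $U$. After shifting the signal and both clocks by $U$, each pair $(x,\pi_i)$ thus has a shift-invariant law. By (18) and the symmetry $x(t+p)=-x(t)$, equation (7) holds at time zero. In stage $0$, the current and held values are nonzero. Lemma 3.3 proves (b).

**Proof of (c).** Fix $b_0>1$ with $b_0h<2\ln3$. The constants below are uniform for $b\in[1,b_0]$.

*The sampling errors.* First consider $\dot e_1=\dot e_2=b\overline e$, with $e_i$ reset to zero by clock $i$. Its transition matrix is entrywise nonnegative. We show that it decays exponentially.

List all ticks in order, listing simultaneous ticks consecutively. After a tick, at most one entry is nonzero. If the next tick comes $s$ time units later, the surviving value is multiplied by $(e^{bs}+1)/2$ when the same clock ticks again, and by $(e^{bs}-1)/2$ otherwise.

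A *run* is a maximal string of ticks of one clock. Let a run last a time $u$, and let $s,s'$ be the gaps before and after it. It lies between consecutive ticks of the other clock, so $s+u+s'\le h$. The factors inside the run have product at most $(e^{bu}+1)/2$, because $(X+1)(Y+1)\le2(XY+1)$ for $X,Y\ge1$.

Assign to the run these factors and the square roots of the factors of its two adjacent gaps. Put $R=e^{bh/2}<3$ and $\chi=e^{bu/2}\in[1,R]$. Since $(X^2-1)(Y^2-1)\le(XY-1)^2$, the assigned product is at most
$$\frac{(\chi^2+1)(R-\chi)}{4\chi}\le\frac{R-1}2\cdot\frac{(\chi^2+1)(3-\chi)}{4\chi}\le\frac{R-1}2<1.$$
The first inequality holds because $(R-\chi)/(3-\chi)$ is decreasing in $\chi$. The second follows from
$$4\chi-(\chi^2+1)(3-\chi)=(\chi-1)(\chi^2-2\chi+3)\ge0.$$
An interval of length $t$ contains at least $t/h-C$ complete runs, and its ends contribute bounded factors. The transition matrix over this interval is thus bounded by $Ce^{-\gamma t}$ for some $\gamma>0$.

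*The full system.* Start at time zero and put $d=|x|_0$. Treating $-\varepsilon x$ as an input of the preceding system gives
$$\dot x(t)=-\varepsilon x(t)-\varepsilon\int_0^tK(t,s)x(s)\,ds+O(e^{-\gamma t}d),\qquad0\le K(t,s)\le Ce^{-\gamma(t-s)}.$$
Assume $\varepsilon\le\gamma$. Let $X$ and $Y$ be the suprema of $e^{\varepsilon t/2}|x|$ and $e^{\varepsilon t/2}|\dot x|$ on a bounded interval $[0,t_f]$. The equation gives $Y\le C(\varepsilon X+d)$.

Writing $x(s)=x(t)-\int_s^t\dot x$ in the integral also gives
$$\dot x=-\varepsilon a(t)x+O\big((\varepsilon Y+d)e^{-\varepsilon t/2}\big),\qquad a(t)=1+\int_0^tK(t,s)\,ds\ge1.$$
Hence $X\le CY+Cd/\varepsilon$. For small $\varepsilon$, the two bounds imply $X\le Cd/\varepsilon$, independently of $t_f$ and of the clocks. This proves stability.

*Instability.* Let both clocks have period $h\ge2\ln3$ and offset $h/2$. The values of $x$ at successive ticks satisfy
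$$x_{k+1}=e^{h/2}x_k-\frac b2(e^{h/2}-1)(x_k+x_{k-1}).$$
The product of the characteristic roots is $b(e^{h/2}-1)/2>1$, so the system is not stable. ◇

## References

[1] C. Briat and A. Seuret, "On the necessity of looped-functionals arising in the analysis of pseudo-periodic, sampled-data and hybrid systems," *Int. J. Control*, 88(12):2563–2569, 2015. arXiv:1407.8383.

[2] A. Seuret, "A novel stability analysis of linear systems under asynchronous samplings," *Automatica*, 48(1):177–182, 2012.

[3] A. Seuret and M. M. Peet, "Stability analysis of sampled-data systems using sum of squares," *IEEE Trans. Automat. Control*, 58(6), 2013.

[4] C. Briat and A. Seuret, "Convex dwell-time characterizations for uncertain linear impulsive systems," arXiv:1205.0213, 2012.

[5] C. Briat, "Theoretical and numerical comparisons of looped functionals and clock-dependent Lyapunov functions: The case of periodic and pseudo-periodic systems with impulses," *Int. J. Robust Nonlinear Control*, 26(10):2232–2255, 2016.

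[6] C. Briat, F. Ferrante and C. Prieur, "Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions," arXiv:2607.17260, 2026.

[7] M. Moarref and L. Rodrigues, "Stability and stabilization of linear sampled-data systems with multi-rate samplers and time driven zero order holds," *Automatica*, 50, 2014.

[8] D. Freirich and E. Fridman, "Decentralized networked control of systems with local networks: A time-delay approach," *Automatica*, 69, 2016.

[9] C. Fiter, T.-E. Korabi, L. Etienne and L. Hetel, "Stability of LTI systems with distributed sensors and aperiodic sampling," in *Control Subject to Computational and Communication Constraints*, Springer, 2018.

[10] "Investigating new classes of sampling sequences: Application to the stability analysis of decentralized sampled-data systems," HAL report hal-02272849.

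[11] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 36:423–439, 1965.

[12] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, 102:1344–1360, 2011.

[13] R. Wang, "Current open questions in complete mixability," arXiv:1411.6190.

[14] E. Fridman, "A refined input delay approach to sampled-data control," *Automatica*, 46:421–427, 2010.

[15] H. Fujioka, "Stability analysis of systems with aperiodic sample-and-hold devices," *Automatica*, 45:771–775, 2009.

[16] E. Fridman, "New Lyapunov–Krasovskii functionals for stability of linear retarded and neutral type systems," *Systems Control Lett.*, 43:309–319, 2001.

[17] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, 3:428–445, 1972.
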